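# Distributed Maximal Matching: The Cost of More Colours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T(\Delta,k)$ be the number of rounds that a deterministic distributed algorithm needs to find a maximal matching in anonymous, $k$-edge-coloured graphs of maximum degree $\Delta\ge2$. Hirvonen and Suomela showed that the $k-1$ rounds of the greedy algorithm are optimal for $k\le\Delta+1$, and that $T(\Delta,k)=\Theta(\Delta+\log^*k)$ for larger $k$. We ask how the running time actually grows as we add colours, and we find three regimes.

First, greedy is optimal if and only if $k\le2\Delta$. Then there is a plateau: for any constant $\alpha<1$, if $k\ge2\Delta$ and $\log^*k\le\alpha\Delta$, the complexity is between $2\Delta-1$ and $2\Delta+O(\log^*\Delta)$, so the term $\log^*k$ disappears. Eventually the two terms do add up: $T(\Delta,k)\ge\Delta+\frac12\log^*k-O(\log^*\Delta)$ for all $k\ge2\Delta$. In this last regime we only locate the coefficient of $\Delta$ between $1$ and $3/2+\varepsilon$.

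The algorithm also works with unique identifiers. It finds a maximal matching in any $n$-node graph with $\log^*n\le\alpha\Delta$ in $2\Delta+O(\log^*\Delta)$ rounds. For $\Delta\le\frac16\log\log n/\log\log\log n$, this matches a known lower bound for bipartite graphs up to the additive term.

## 1 Introduction

The familiar running time $O(\Delta+\log^*n)$ of maximal matching [15] is usually read as the sum of two costs. We first spend $O(\log^*n)$ rounds on breaking symmetry, and then $O(\Delta)$ rounds on resolving conflicts between adjacent edges. Each cost is unavoidable by itself when $\Delta$ is small [2, 14]. However, asymptotic notation cannot distinguish a sum from a maximum, and the known lower bounds do not tell us whether an algorithm has to pay for both.

Edge-coloured graphs are a natural place to study this. With few colours there is no symmetry left to break, and the complexity is known exactly [12]. We fix the degree, increase the number of colours, and ask *when greedy stops being optimal, and what each further colour costs*. The answer is that the two costs overlap for a very long time, but not forever.

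### 1.1 Related Work

Hirvonen and Suomela [12] proved that $k-1$ rounds are necessary in anonymous $k$-edge-coloured graphs. Their construction is $(k-1)$-regular, and hence it determines $T(\Delta,k)$ for $k\le\Delta+1$. Linear-in-$\Delta$ lower bounds with unique identifiers were later obtained for maximal fractional matchings [10] and for maximal matchings [2].

The closest prior work is that of Brandt and Olivetti [6]. In $2$-coloured graphs with a port numbering, they show that the complexity is exactly $2\Delta-1$ rounds, or $2\Delta$ if both endpoints must announce the result. As an edge can be coloured by its pair of ports, this gives $T(\Delta,k)\ge2\Delta-O(1)$ for $k\ge\Delta^2$. They restrict attention to bipartite graphs because there the dependence on $n$ vanishes.

In general graphs, the best coefficient of $\Delta$ that we are aware of is obtained by computing a $(2\Delta-1)$-edge colouring [3] and then running greedy. This takes $2\Delta+\operatorname{polylog}(\Delta)+O(\log^*n)$ rounds. For $\Delta=2$, the complexity is $\frac12\log^*k\pm O(1)$ [14, 16]. When $\Delta$ is large, algorithms with running times polylogarithmic in $n$ are faster [8, 17].

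### 1.2 Beyond the Greedy Algorithm

Throughout this work, algorithms are deterministic and synchronous, and messages are unbounded. Nodes are anonymous unless we say otherwise. Initially, a node $u$ knows $\Delta$, $k$, and its *palette* $C(u)$, the set of colours of its incident edges. In the end it announces whether it is matched, and along which edge.

In step $c$, the greedy algorithm adds all edges of colour $c$ whose endpoints are still unmatched. Step $1$ needs no communication, so $T(\Delta,k)\le k-1$. With enough colours it is easy to save a round.

**Lemma 1.** *If $k\ge2\Delta+1$, then $T(\Delta,k)\le k-2$.*

*Proof.* In round $1$, the nodes exchange their palettes. An edge of colour $k$ meets at most $2\Delta-2$ other edges, so some colour in $\{2,\dots,k-1\}$ is missing at both endpoints. The edge takes the smallest such colour. We obtain a proper $(k-1)$-edge colouring with the same edges of colour $1$. The palettes reveal which neighbours are matched in step $1$, so steps $1$ and $2$ need no further communication. The remaining steps take $k-3$ rounds. ∎

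Our first theorem shows that with fewer colours nothing can be saved, even in regular graphs.

**Theorem 2.** *Let $2\le d<k$. An algorithm that finds a maximal matching in all anonymous, $d$-regular, $k$-edge-coloured graphs needs at least $\min\{k-1,\,2d-1\}$ rounds.*

The next two theorems describe what happens afterwards.

**Theorem 3.** *For every constant $0<\varepsilon\le1/2$, all $\Delta\ge2$, and all $k$,*
$$T(\Delta,k)\le\max\Bigl\{2\Delta,\ \bigl(\tfrac32+\varepsilon\bigr)\Delta+\tfrac12\log^*k\Bigr\}+O(\log^*\Delta).$$

**Theorem 4.** *For all $\Delta\ge2$ and $k\ge2\Delta$,*
$$T(\Delta,k)\ge\Delta+\tfrac12\log^*k-O(\log^*\Delta).$$

We prove Theorems 2 and 4 in Section 3, and Theorem 3 in Section 4. To our knowledge, Theorem 4 is the first lower bound for maximal matching in which a linear term in $\Delta$ is added to the full cost $\frac12\log^*k$ of symmetry breaking.

### 1.3 Special Cases

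**Corollary 5.** *Let $\Delta\ge2$. Then $T(\Delta,k)=k-1$ if and only if $k\le2\Delta$.*

The case $k\le2$ is covered in [12]. For $3\le k\le2\Delta$, apply Theorem 2 with $d=\min\{\Delta,k-1\}$, and for larger $k$ apply Lemma 1.

Theorem 2 with $d=\Delta$ and Theorem 3 with $\varepsilon=(1-\alpha)/2$ give the plateau.

**Corollary 6.** *Fix $0<\alpha<1$. If $\Delta\ge2$, $k\ge2\Delta$, and $\log^*k\le\alpha\Delta$, then*
$$2\Delta-1\le T(\Delta,k)\le2\Delta+O(\log^*\Delta).$$

That is, each of the first $2\Delta$ colours, apart from the very first, costs one round. After that, we can increase $k$ to a power tower of height $\alpha\Delta$ for a total of $O(\log^*\Delta)$ further rounds.

Now suppose that the nodes have unique $O(\log n)$-bit identifiers. In one round, we can colour each edge by the identifiers of its endpoints, and then $\log^*k\le\log^*n+O(1)$. Hence Theorem 3 holds in the LOCAL model, with $n$ in place of $k$. On the other hand, $2\Delta-1$ rounds are necessary in this model if $\Delta$ and $n$ are large enough and $2\Delta-1<\frac13\log\log n/\log\log\log n$ [6, Theorem 1.3].

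**Corollary 7.** *Fix $0<\alpha<1$. For large $n$ and*
$$\frac{\log^*n}{\alpha}\le\Delta\le\frac{\log\log n}{6\log\log\log n},$$
*the deterministic complexity of maximal matching in the LOCAL model is between $2\Delta-1$ and $2\Delta+O(\log^*\Delta)$.*

In this range, general graphs are only $O(\log^*\Delta)$ rounds harder than graphs with a given bipartition.

### 1.4 Future Work

For $\log^*k\ge\Delta$, our bounds on $T(\Delta,k)-\frac12\log^*k$ are roughly $\Delta$ and $3\Delta/2$, and we have not been able to close this gap. We also do not know whether the term $O(\log^*\Delta)$ in Corollary 6 is needed. Finally, Theorems 2 and 4 are proved here only for anonymous networks.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. All edge colourings are proper.

### 2.1 Instances and Branches

Fix $2\le d<k$. An *instance* is a $d$-regular $k$-edge-coloured tree; up to the choice of a root, these are the $d$-regular colour systems of [12]. Every $d$-subset of $[k]$ is a palette in some instance.

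An $r$-round algorithm that is correct in all finite $d$-regular graphs is also correct in all instances. To see this, let $W$ be a large ball in an instance. Construct a graph on $W\times\{0,1\}^k$ as follows. For each $c\in C(w)$, join $(w,x)$ to $(w',x')$ with colour $c$. Here $x'$ is $x$ with bit $c$ flipped, and $w'$ is the $c$-neighbour of $w$ if that neighbour is in $W$, and $w'=w$ otherwise. This graph is finite, simple, and $d$-regular. An anonymous algorithm cannot distinguish $(w,x)$ from $w$ if the radius-$r$ ball of $w$ is contained in $W$.

An *arc* is an ordered pair $(u,v)$ of adjacent nodes in an instance. Removing the edge $\{u,v\}$ splits the instance into the *$u$-side* and the *$v$-side*. The *branch* $B_x(u,v)$ consists of the colour of $\{u,v\}$ and the palettes of all nodes on the $u$-side at distance less than $x$ from $u$. These nodes are named by the colour sequences of their paths from $u$. For $x\le0$, the branch is just the colour.

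If we replace one side of an edge with a side of any other edge of the same colour, we obtain another instance.

### 2.2 Labellings

A *labelling* $f$ assigns a label $f(u,v)$ to every arc of every instance. It has *range* $(x,y)$ if $f(u,v)$ is determined by $B_x(u,v)$ and $B_y(v,u)$. The *configuration* of a node $u$ is the tuple of the $d$ labels $f(u,v)$. Labels that $u$ computes in $r$ rounds form a labelling of range $(r+1,r)$.

### 2.3 Colouring Algorithms

We use three known algorithms. Each takes a proper vertex colouring with $N$ colours as input, and none needs identifiers.

- **(A1)** Directed paths and cycles can be $3$-coloured in $\frac12\log^*N+O(1)$ rounds [7, 16].
- **(A2)** Directed graphs of out-degree at most $1$ can be $3$-coloured in $O(\log^*N)$ rounds [7, 9].
- **(A3)** Let $\gamma>0$ be a constant. In $O(\log^*N)$ rounds, a graph of maximum degree at most $D$ can be partitioned into $O(1/\gamma^2)$ classes so that each node has at most $\gamma D$ neighbours in its own class [13].

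## 3 Lower Bounds

### 3.1 Overview of the Proof

Fix an $r$-round algorithm $A$ that finds a maximal matching in all instances. We use round elimination [5, 14]. Starting from the output of $A$, we construct labellings of smaller and smaller range. Each node has a budget for violating maximality, and the budget grows by one per round.

Sections 3.2–3.4 introduce the labels and two operations on them. Section 3.5 proves Theorem 2. The labels $\mathsf M,\mathsf P,\mathsf O,\mathsf X,\mathsf Y,\mathsf Z$ and the induction in that section are adapted from Brandt and Olivetti [6], who build on [2]. The new part there is the analysis of the palettes at the end.

That induction treats the two ends of an edge differently. It would work equally well if $A$ were given a bipartition, so it cannot detect the cost of symmetry breaking. In Sections 3.6 and 3.7 we give a symmetric induction and prove Theorem 4. For this we introduce a label $\mathsf H$ that splits a cost between the two ends of an edge, and we attach an *age* to the labels $\mathsf X$ and $\mathsf Z$.

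### 3.2 Labels

The labels are $\mathsf M,\mathsf P,\mathsf H,\mathsf O,\mathsf Y$, together with $\mathsf X_a$ and $\mathsf Z_a$ for each age $a\ge0$. Their partial order is generated by
$$\dots<\mathsf Z_1<\mathsf Z_0<\mathsf P<\mathsf H<\mathsf O<\mathsf X_0<\mathsf X_1<\dots,\qquad \mathsf Z_0<\mathsf M<\mathsf Y<\mathsf X_0,\qquad \mathsf P<\mathsf Y.$$
A label is *high* if it is at least $\mathsf M$, and *low* otherwise. The labels $\mathsf Y$ and $\mathsf X_a$ are *flexible*. The *cost* of $\mathsf O$ is $2$, the cost of $\mathsf H$ and of each $\mathsf X_a$ is $1$, and all other labels cost $0$.

Each label $\ell\ne\mathsf Y$ has a *dual* $\ell^*$. Duality fixes $\mathsf M$ and $\mathsf H$, exchanges $\mathsf P$ and $\mathsf O$, and exchanges $\mathsf Z_a$ and $\mathsf X_a$. Labels $\ell$ and $\ell'$ are *compatible* if $\ell\ge\mu$ and $\ell'\ge\mu^*$ for some label $\mu\ne\mathsf Y$. The following facts are immediate.

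(a) Duality reverses the order. Hence a label $\ell\ne\mathsf Y$ is compatible with $\ell'$ if and only if $\ell'\ge\ell^*$.

(b) The low labels form a chain, and the cost is non-decreasing along it.

(c) Let $L$ be a finite non-empty set of labels with $\mathsf Y\notin L$. Its least upper bound, or *join*, belongs to $L$, unless $L$ contains $\mathsf M$, contains one of $\mathsf P,\mathsf H,\mathsf O$, and contains no $\mathsf X_a$. In that case the join is $\mathsf Y$ if the largest low label of $L$ is $\mathsf P$, and $\mathsf X_0$ otherwise.

If a labelling $f$ does not use $\mathsf Y$, we define $f^*(u,v)=f(v,u)^*$. If $f$ has range $(x,y)$, then $f^*$ has range $(y,x)$. We compare labellings arc by arc.

### 3.3 Valid Configurations

A configuration is *secure* if it contains $\mathsf M$, or if it contains some $\mathsf Z_a$ and no $\mathsf X_b$ with $b\ge a$. It is *$t$-valid* if

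- **(V1)** it contains at most one high label, and
- **(V2)** it is secure, or its total cost is at most $t$.

A labelling is $t$-valid if all of its configurations are.

To *age* a labelling, we increase all ages by one. This preserves $t$-validity and commutes with $f\mapsto f^*$. An aged labelling does not use $\mathsf Z_0$.

Algorithm $A$ defines a labelling $f_A$ of range $(r+1,r)$. We let $f_A(u,v)$ be $\mathsf M$ if $u$ is matched with $v$, $\mathsf O$ if $u$ is matched with another node, and $\mathsf P$ if $u$ is unmatched. This labelling is $0$-valid. As the output of $A$ is a maximal matching, $f_A(u,v)$ and $f_A(v,u)$ are always compatible.

We say that $\ell'$ *may replace* $\ell$ if either $\ell\ne\mathsf Y$ and $\ell'\le\ell$, or $\ell=\mathsf Y$, $\ell'\le\mathsf X_0$, and $\ell'\ne\mathsf O$.

**Lemma 8.** *Take a $t$-valid configuration without $\mathsf Z_0$, and substitute for each label one that may replace it. The result is $(t+1)$-valid. It is $t$-valid if the original configuration has no flexible label.*

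*Proof.* A high label may only replace a high label, so (V1) is preserved. The cost can increase only at a flexible label, and then by at most $1$. By (V1) there is at most one such label.

It remains to check that a secure configuration stays secure. If it contains $\mathsf M$, all other labels are low. Then $\mathsf M$ is replaced by $\mathsf M$ or by some $\mathsf Z_a$, and the result contains no $\mathsf X_b$.

Otherwise the configuration is secure because of some $\mathsf Z_a$ with $a\ge1$. This label is replaced by some $\mathsf Z_{a'}$ with $a'\ge a$. A label $\mathsf X_b$ in the result replaces either $\mathsf Y$, and then $b=0$, or some $\mathsf X_{b'}$ with $b\le b'<a$. In both cases $b<a'$. ∎

### 3.4 Joins

A node can forget distant information without increasing its budget.

**Lemma 9.** *Let $g$ be a $t$-valid labelling of range $(x,y)$ that uses neither $\mathsf Y$ nor $\mathsf Z_0$. Then there is a $t$-valid labelling $\hat g\ge g$ of range $(x,x-1)$. Apart from $\mathsf Y$ and $\mathsf X_0$, it only uses labels that $g$ uses.*

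*Proof.* Let $L(u,v)$ be the set of the labels $g(u',v')$ over all arcs with
$$B_x(u',v')=B_x(u,v)\quad\text{and}\quad B_{x-1}(v',u')=B_{x-1}(v,u).$$
This set is finite. Let $\hat g(u,v)$ be its join. By (c), only validity needs a proof.

Let $u$ have neighbours $v_1,\dots,v_d$, and let $L_i=L(u,v_i)$. Choose any $\ell_i\in L_i$, witnessed by an arc $(u'_i,v'_i)$. For all $i$ simultaneously, replace the $v_i$-side of $\{u,v_i\}$ with the $v'_i$-side of $\{u_i',v_i'\}$. This changes no palette at distance less than $x$ from $u$, and hence no branch $B_x(u,v_i)$. In the new instance, the configuration of $u$ under $g$ is therefore $(\ell_1,\dots,\ell_d)$. We have shown that every element of $L_1\times\dots\times L_d$ is $t$-valid.

By (V1), at most one of the sets contains a high label; we may assume that $L_2,\dots,L_d$ do not. For $i\ge2$, the join $\ell_i$ of $L_i$ then belongs to $L_i$. If the same holds for $L_1$, we are done.

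Otherwise, let $\ell\in\{\mathsf P,\mathsf H,\mathsf O\}$ be the largest low label of $L_1$. The configuration $(\ell,\ell_2,\dots,\ell_d)$ is $t$-valid. By (c), the join of $L_1$ is $\mathsf Y$ or $\mathsf X_0$, and it costs no more than $\ell$. If $(\ell,\ell_2,\dots,\ell_d)$ is secure, it contains some $\mathsf Z_a$ with $a\ge1$, so it remains secure when we substitute the join for $\ell$. ∎

### 3.5 Few Colours

**Lemma 10.** *For each $t=0,\dots,r$, there is a labelling $f$ of range $(r-t+1,\,r-t)$ that uses neither $\mathsf H$ nor $\mathsf Y$, such that both $f$ and $f^*$ are $t$-valid.*

*Proof.* For $t=0$, take $f=f_A$. We have $f_A^*\le f_A$ by (a), so $f_A^*$ is $0$-valid by Lemma 8.

Now let $f$ satisfy the claim for some $t<r$, and age it. Apply Lemma 9 to $f^*$, and then change each $\mathsf Y$ to $\mathsf X_0$. We obtain a labelling $f'\ge f^*$ of range $(r-t,\,r-t-1)$ that uses neither $\mathsf H$ nor $\mathsf Y$. It is $(t+1)$-valid by Lemma 8. As duality reverses the order, $(f')^*\le f$. Hence $(f')^*$ is also $(t+1)$-valid by Lemma 8. ∎

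*Proof of Theorem 2.* Assume that $r\le k-2$ and $r\le2d-2$. Take $f$ from Lemma 10 with $t=r$, and age it. It has range $(1,0)$, so we can write its labels as $f(S,c)$, where $S$ is a palette and $c\in S$.

Apply Lemma 9 to $f^*$. The result depends only on the colour of the edge; write it as $g(c)$. For every $d$-set $S\subseteq[k]$, both $(f(S,c))_{c\in S}$ and $(g(c))_{c\in S}$ are $r$-valid, and
$$g(c)\ge f(S,c)^*\quad\text{for all }c\in S.$$
Since $d\ge2$, any two colours lie in a common palette. We obtain the following.

(i) At most one colour has a high label $g(c)$, by (V1).

(ii) At most one colour has $g(c)\le\mathsf M$. Indeed, for such a colour $f(S,c)$ is high for every $S\ni c$.

(iii) If $g(c)$ is low, then $f(S,c)\ge\mathsf P$. If $g(c)\le\mathsf P$, then $f(S,c)\ge\mathsf O$.

Let $K_1=\{c:g(c)=\mathsf O\}$ and $K_2=\{c:g(c)\le\mathsf P\}$. As $g$ does not use $\mathsf H$, (i) gives $|K_1|+|K_2|\ge k-1\ge r+1$. Hence $|K_1|\ge\lfloor r/2\rfloor+1$ or $|K_2|\ge\lceil r/2\rceil+1$. Both thresholds are at most $d$, and $d\le k-1$.

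In the first case, (ii) lets us choose a palette $S$ with at least $\lfloor r/2\rfloor+1$ colours from $K_1$ and no colour with $g(c)\le\mathsf M$. Then $(g(c))_{c\in S}$ is not secure, and it costs at least $2\lfloor r/2\rfloor+2>r$.

In the second case, (i) lets us choose a palette $S$ with at least $\lceil r/2\rceil+1$ colours from $K_2$ and with $g(c)$ low for all $c\in S$. By (iii), $(f(S,c))_{c\in S}$ is not secure, and at least $\lceil r/2\rceil+1$ of its labels are $\ge\mathsf O$. At most one of these differs from $\mathsf O$. The cost is thus at least $2\lceil r/2\rceil+1>r$.

Both cases contradict (V2). ∎

### 3.6 Self-Dual Labellings

A labelling $g$ is *self-dual* if it does not use $\mathsf Y$ and $g=g^*$.

**Lemma 11.** *Let $f$ have range $(j+1,j)$, and assume that $f(u,v)$ and $f(v,u)$ are always compatible. Then there is a self-dual labelling $g$ of range $(j,j)$ such that $g(u,v)$ may always replace $f(u,v)$. Each age in $g$ is $0$ or an age in $f$.*

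*Proof.* Fix an arc $(u,v)$, and consider all arcs $(u',v')$ with $B_j(u',v')=B_j(u,v)$ and $B_j(v',u')=B_j(v,u)$. Let $S$ be the set of their labels $f(u',v')$, and let $S'$ be the set of the labels $f(v',u')$.

Every $\ell\in S$ is compatible with every $\ell'\in S'$. Indeed, we can glue the $u'$-side of a witness for $\ell$ to the $v'$-side of a witness for $\ell'$, and then both labels occur on the same edge.

We choose the pair $(g(u,v),g(v,u))$ as follows.

1. *All labels of $S$ and $S'$ are flexible.* Choose $(\mathsf M,\mathsf M)$.

2. *Exactly one of the sets, say $S$, has a label that is not flexible.* If $S$ contains a label $\mathsf Z_a$, take the largest such $a$; then all labels of $S'$ are at least $\mathsf X_a$. Otherwise let $a=0$. Choose $(\mathsf Z_a,\mathsf X_a)$.

3. *Both sets have a label that is not flexible.* Then neither contains any $\mathsf Z_a$, and there are three subcases.
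   - If one set contains $\mathsf M$, all labels of the other set are high. Hence the other set also contains $\mathsf M$, and all labels of both sets are high. Choose $(\mathsf M,\mathsf M)$.
   - Otherwise, if one set, say $S$, contains $\mathsf P$, all labels of $S'$ are at least $\mathsf O$. Choose $(\mathsf P,\mathsf O)$.
   - Otherwise, all labels that are not flexible are $\mathsf H$ or $\mathsf O$. Choose $(\mathsf H,\mathsf H)$.

In each case the two labels are duals, the first may replace every label of $S$, and the second may replace every label of $S'$. The rule depends only on $S$ and $S'$, and exchanging the sets exchanges the labels. Hence $g$ is well-defined and has range $(j,j)$. ∎

**Lemma 12.** *For each $t=0,\dots,r$, there is a self-dual $t$-valid labelling of range $(r-t,\,r-t)$ in which all ages are at most $t$.*

*Proof.* For $t=0$, apply Lemma 11 to $f_A$. As $f_A$ has no flexible labels, the result is $0$-valid by Lemma 8.

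Now let $g$ satisfy the claim for some $t<r$, and age it. Lemma 9 gives a $t$-valid labelling $\hat g$ of range $(r-t,\,r-t-1)$ without $\mathsf Z_0$. Since $\hat g\ge g=g^*$, the two labels of each edge are compatible. Apply Lemma 11 to $\hat g$. The result is $(t+1)$-valid by Lemma 8, and its ages are at most $t+1$. ∎

### 3.7 Many Colours

*Proof of Theorem 4.* Let $r=T(\Delta,k)$, $h=\lfloor\Delta/2\rfloor$, and $d=2h$. By Theorem 2, $r\ge2\Delta-1$. We can therefore apply Lemma 12 to $d$-regular instances with $t=2h-2$. We obtain a self-dual $(2h-2)$-valid labelling $g$ of range $(j,j)$, where $j=r-2h+2$. It uses at most $4h+2$ labels.

Let $m=\lfloor k/h\rfloor\ge4$, and identify $mh$ of the colours with $[m]\times[h]$. Orient the $2h$-regular tree and give its edges indices in $[h]$, so that each node has one incoming and one outgoing edge of each index. Assign integer heights to the nodes so that the height grows by one along each edge.

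Given a sequence $(c_z)_{z\in\mathbb Z}$ in $[m]$ with $c_z\ne c_{z+1}$, colour each edge of index $i$ from height $z$ to height $z+1$ with $(c_z,i)$. This is an instance. If $(u,v)$ is such an edge, then $g(u,v)$ depends only on $i$ and on $c_{z-j},\dots,c_{z+j}$. Let $\varphi(c_{z-j},\dots,c_{z+j})$ be the vector of these $h$ labels. The map $\varphi$ takes at most $Q=(4h+2)^h$ values.

Call a map on increasing $s$-tuples from $[m]$ *proper* if it takes different values on $(c_1,\dots,c_s)$ and $(c_2,\dots,c_{s+1})$ whenever $c_1<\dots<c_{s+1}$. We claim that $\varphi$ is proper, with $s=2j+1$.

If it is not, then in some instance the incoming and the outgoing edges of a node receive the same vector $(\ell_1,\dots,\ell_h)$. As $g$ is self-dual, the configuration of this node is
$$(\ell_1,\ell_1^*,\dots,\ell_h,\ell_h^*).$$
By (V1), it does not contain $\mathsf M$. If it contains $\mathsf Z_a$, it also contains $\mathsf X_a$. Hence it is not secure. By (V1), at most one of the pairs is of the form $\{\mathsf Z_a,\mathsf X_a\}$. Such a pair costs $1$, and every other pair costs $2$. The total cost is at least $2h-1$, contradicting (V2).

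We finish with Linial's argument [14]. Let $\psi$ be a proper map on $s$-tuples, $s\ge2$, with at most $N$ values. Define
$$\psi'(c_1,\dots,c_{s-1})=\{\psi(c_1,\dots,c_{s-1},c):c>c_{s-1}\}.$$
This map has at most $2^N$ values. It is proper, because $\psi(c_1,\dots,c_s)$ belongs to $\psi'(c_1,\dots,c_{s-1})$ but not to $\psi'(c_2,\dots,c_s)$. A proper map on $1$-tuples is injective, so $2j$ such reductions give
$$\log^*m\le2j+\log^*Q.$$
Finally, $\log^*Q=O(\log^*\Delta)$, and $k<h(m+1)$ implies $\log^*k\le\log^*m+O(\log^*\Delta)$. Therefore
$$r=j+2h-2\ge\Delta+\tfrac12\log^*k-O(\log^*\Delta).\qquad∎$$

## 4 Upper Bound

### 4.1 Overview of the Algorithm

In a $2$-coloured graph, the nodes of one side can propose to their neighbours one by one, at two rounds per edge [11]. We imitate this with *active* nodes that propose to *retired* nodes. An active node retires when it runs short of retired neighbours.

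To make these decisions we must tell neighbours apart, but we cannot afford to wait for $\log^*k$ rounds. We therefore look only at port numbers. If neighbours still look identical, the edges between them form paths and cycles that can be processed at $3/2$ rounds per port instead of $2$. These are the only edges that need the slow colour reduction, and they have about $\Delta/2$ rounds to spare.

The idea that indistinguishable neighbours reveal a useful regular structure appears in [1]. Sweeping through the classes of (A3) to obtain a low out-degree follows [4], and the treatment of the leftover edges follows [15].

Fix $\varepsilon$ and let $\gamma=\varepsilon/12$. In this section, hidden constants may depend on $\varepsilon$.

### 4.2 Schedules

A *schedule* is a set of tasks of two kinds.

- A *handshake* on $\{u,v\}$ in round $t$ occupies both $u$ and $v$ in round $t$.
- A *proposal* from $u$ to a neighbour $v$ in round $t$ occupies $u$ in rounds $t$ and $t+1$. It does not occupy $v$.

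We require the following properties.

- **(S1)** Every edge has at least one task.
- **(S2)** No node is occupied by two tasks in the same round.
- **(S3)** If there is a proposal to $v$ in round $t$, there is no proposal from $v$ in round $t$.
- **(S4)** A node knows each task that occupies it before the first round of that task.

**Lemma 13.** *If a schedule satisfies (S1)–(S4), a maximal matching can be found by the last occupied round.*

*Proof.* In round $t$, an unmatched node sends a message along the edge of the task that starts occupying it in this round, if there is one. At the end of the round, each node $v$ does two things in order.

1. If $v$ has both sent and received a handshake message, or if it has received an acceptance, it becomes matched along that edge.
2. If $v$ is still unmatched and has received proposals, it becomes matched along the one with the smallest colour. It sends an acceptance in round $t+1$.

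Consider a node that sends a proposal in round $t$. By (S3), it receives no proposal in round $t$. By (S2), it has no handshake and receives no other acceptance in rounds $t$ and $t+1$. Hence it is still unmatched if its proposal is accepted. Similarly, (S2) ensures that a handshake never coincides with the arrival of an acceptance. The output is therefore a matching.

After a task, at least one endpoint of its edge is matched. By (S1), the matching is maximal. ∎

We now construct a schedule that ends by round $R+1$, for an integer $R$ that we choose in Section 4.6. The construction depends only on the input, not on the matching. We can thus compute later parts of the schedule while executing earlier parts.

### 4.3 Levels

Let $D_0=\Delta$ and $D_{j+1}=D_j-\lceil\gamma D_j\rceil$, and let $J=O(\log\Delta)$ be the first index with $D_J=0$. Initially all nodes are active and all edges are *open*. We maintain the following invariant at the start of level $j$:

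> Each active node has at most $D_j$ open edges, and all edges between active nodes are open.

Level $j$, for $0\le j<J$, proceeds as follows. Let $G_j$ be the subgraph induced by the active nodes. Each node numbers its edges in $G_j$ in the order of their colours; these numbers are its *ports*. The *type* of a node is the function that maps each of its ports to the port of the same edge at the other endpoint. An edge of $G_j$ is *symmetric* if its endpoints have the same type, and *asymmetric* otherwise.

There are at most $(\Delta+1)^\Delta$ types, and they properly colour the subgraph of asymmetric edges. Using (A3), partition the active nodes into $O(1)$ classes so that each has at most $\gamma D_j$ asymmetric edges to its own class.

We process the classes one at a time, and call each of these a *step*. A node $u$ of the current class counts its open edges to nodes that retired in earlier steps, of this or of earlier levels.

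(a) If there are at least $D_j-D_{j+1}$ such edges, $u$ stays active. It closes $D_j-D_{j+1}$ of them and schedules *active proposals* along them in rounds
$$R-2D_j+1,\quad R-2D_j+3,\quad\dots,\quad R-2D_{j+1}-1.$$

(b) Otherwise $u$ retires. Its *leftover edges* are the edges that it counted, together with its asymmetric edges to nodes that retire in the same step.

The invariant is preserved, and one level takes $O(\log^*\Delta)$ rounds to compute. A node that retires at level $j$ has fewer than $\gamma D_j$ leftover edges of the first kind and at most $\gamma D_j$ of the second kind. In total it has at most
$$x_j=\lfloor2\gamma D_j\rfloor$$
leftover edges.

After the last level, active nodes have no open edges. Hence each open edge is either a leftover edge of an endpoint, or a symmetric edge whose endpoints retired in the same step. It remains to schedule these two kinds.

### 4.4 Symmetric Edges

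Let $\Sigma_j$ consist of the symmetric edges of $G_j$ whose endpoints retired in the same step of level $j$. All nodes in a connected component of $\Sigma_j$ have the same type $\pi$. If an edge of this component has ports $a$ and $b$, then $\pi(a)=b$ and $\pi(b)=a$.

The sets $\{a,\pi(a)\}$ with $\pi(\pi(a))=a$ are pairwise disjoint subsets of $[D_j]$, and they are determined by $\pi$. In the order of their smallest elements, we reserve one round for each singleton and three rounds for each pair. This takes at most $\lfloor3D_j/2\rfloor$ rounds, and we place them so that they end by round $R-6x_j$. More precisely, we use the rounds $t$ with
$$R-6x_j-\lfloor3D_j/2\rfloor<t\le R-6x_j.$$
Note that
$$6x_j+\lfloor3D_j/2\rfloor\le(\tfrac32+\varepsilon)D_j\le2D_j.\tag{1}$$

The edges that belong to a singleton form a matching. Each of them gets a handshake in the reserved round.

Now consider a pair $\{a,b\}$ with $a<b$, and orient its edges from port $a$ to port $b$. They form directed paths and cycles, properly edge-coloured by the input. Apply (A1) to the line graphs. We obtain a $3$-edge colouring in
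$$\lambda=\tfrac12\log^*k+O(1)$$
rounds, for all pairs in parallel. Each edge gets a handshake in the reserved round given by its new colour.

### 4.5 Leftover Edges

Each retired node orders its leftover edges by colour. Let $F_i$ be the directed graph in which each node points along its $i$th leftover edge, if it has one.

Give each retired node the triple consisting of its level, class, and type at the time of retirement. The endpoints of a leftover edge either retired in different steps or had different types. Hence the triples colour $F_i$ properly. Using (A2), we reduce them to the colours $\{1,2,3\}$ in $O(\log^*\Delta)$ rounds.

A node of colour $c$ in $F_i$ schedules a *leftover proposal* along its outgoing edge, if any, in round
$$R-6i+2c.$$
These proposals occupy only the rounds from $R-6i+2$ to $R-6i+7$. The intervals for different $i$ are disjoint, and they all end by round $R+1$.

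### 4.6 Correctness and Running Time

**Lemma 14.** *The schedule satisfies (S1), (S2), and (S3).*

*Proof.* Every closed edge has an active proposal, and Sections 4.4 and 4.5 cover all open edges. This gives (S1).

The active proposals of a node occupy disjoint rounds. If the node retires at level $j$, they end by round $R-2D_j$. By (1), its handshakes come later, and they are in distinct rounds no later than $R-6x_j$. Its leftover proposals occupy disjoint rounds after that. This gives (S2).

For (S3), note that active proposals are made in rounds $t\not\equiv R\pmod2$, and leftover proposals in rounds $t\equiv R\pmod2$. It therefore suffices to compare proposals of the same kind.

An active proposal of level $j$ is made after round $R-2D_j$. Its recipient retired at level $j$ or earlier, and hence makes no active proposal after that round. Two leftover proposals in the same round belong to the same $F_i$, and their senders have the same colour in $F_i$. Hence neither sender is the recipient of the other's proposal. ∎

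*Proof of Theorem 3.* It remains to choose $R$ so that (S4) holds. Let $p=O(\log^*\Delta)$ bound both the time to compute one level and the time to colour one graph $F_i$. Level $j$ is then computed by round $(j+1)p$.

For $j\ge1$ we have $\Delta-D_j\ge\gamma\Delta$, while $Jp=O(\log\Delta\,\log^*\Delta)\le\gamma\Delta+O(1)$. Hence there is an integer $K=O(\log^*\Delta)$ such that
$$(j+2)p\le\Delta-D_j+K\qquad\text{for all }0\le j<J.\tag{2}$$
Choose
$$R=\Bigl\lceil\max\bigl\{2\Delta,\ (\tfrac32+\varepsilon)\Delta+\lambda\bigr\}\Bigr\rceil+K.$$
We check the three kinds of tasks.

(a) The active proposals of level $j$ are known by round $(j+1)p$. They start after round $R-2D_j$, and by (2),
$$R-2D_j\ge\Delta-D_j+K\ge(j+2)p.$$

(b) The handshakes of $\Sigma_j$ are known by round $(j+1)p+\lambda$. By (1), they start after round $R-(\frac32+\varepsilon)D_j$, and by (2),
$$R-(\tfrac32+\varepsilon)D_j\ge\Delta-D_j+K+\lambda\ge(j+2)p+\lambda.$$

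(c) Suppose that $F_i$ has an edge, and let $j$ be the last level with $x_j\ge i$. All endpoints of the edges of $F_i$ retire at level $j$ or earlier, so $F_i$ is coloured by round $(j+2)p$. Its proposals start after round $R-6i$, and by (1) and (a),
$$R-6i\ge R-6x_j\ge R-2D_j\ge(j+2)p.$$

Thus (S4) holds. By Lemmas 13 and 14, we find a maximal matching in $R+1$ rounds, which is the claimed bound. ∎

## References

[1] M. Åstrand and J. Suomela. Fast distributed approximation algorithms for vertex cover and set cover in anonymous networks. *SPAA 2010*.

[2] A. Balliu, S. Brandt, J. Hirvonen, D. Olivetti, M. Rabie, and J. Suomela. Lower bounds for maximal matchings and maximal independent sets. *FOCS 2019*. arXiv:1901.02441.

[3] A. Balliu, S. Brandt, F. Kuhn, and D. Olivetti. Distributed edge coloring in time polylogarithmic in Δ. *PODC 2022*. arXiv:2206.00976.

[4] L. Barenboim and M. Elkin. Deterministic distributed vertex coloring in polylogarithmic time. *Journal of the ACM* 58(5), 2011.

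[5] S. Brandt. An automatic speedup theorem for distributed problems. *PODC 2019*.

[6] S. Brandt and D. Olivetti. Truly tight-in-Δ bounds for bipartite maximal matching and variants. *PODC 2020*. arXiv:2002.08216.

[7] R. Cole and U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* 70(1), 1986.

[8] M. Fischer. Improved deterministic distributed matching via rounding. *Distributed Computing* 33, 2020.

[9] A. V. Goldberg, S. A. Plotkin, and G. E. Shannon. Parallel symmetry-breaking in sparse graphs. *SIAM Journal on Discrete Mathematics* 1(4), 1988.

[10] M. Göös, J. Hirvonen, and J. Suomela. Linear-in-Δ lower bounds in the LOCAL model. *PODC 2014*. arXiv:1304.1007.

[11] M. Hańćkowiak, M. Karoński, and A. Panconesi. On the distributed complexity of computing maximal matchings. *SODA 1998*.

[12] J. Hirvonen and J. Suomela. Distributed maximal matching: greedy is optimal. *PODC 2012*. arXiv:1110.0367.

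[13] F. Kuhn. Weak graph colorings: distributed algorithms and applications. *SPAA 2009*.

[14] N. Linial. Locality in distributed graph algorithms. *SIAM Journal on Computing* 21(1), 1992.

[15] A. Panconesi and R. Rizzi. Some simple distributed algorithms for sparse networks. *Distributed Computing* 14(2), 2001.

[16] J. Rybicki and J. Suomela. Exact bounds for distributed graph colouring. *SIROCCO 2015*. arXiv:1502.04963.

[17] Deterministic distributed maximal matching in nearly-logarithmic time. Preprint, arXiv:2612.43798.
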